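# How Far Can Accumulated Transformations Extrapolate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Godavarti (2026) showed that accumulated orthogonal transformations suppress attention to distant tokens, and that a head with bounded logits must eventually lose its near window. This paper determines how much near attention can be kept. Take a causal head of dimension $d$ and logit scale $\lambda$, with arbitrary queries and keys in the unit ball. We prove that its attention to the latest $K$ tokens, summed over $L$ positions, is at most $K+KC_d\,(b_L+\log L+3\lambda)$, where $b_L$ is the total forgetting applied by a distance bias or gate. The constant $C_d$ is a Gaussian capacity of the ball and is optimal for every $d$ and $\lambda$. For $\lambda\le d$ it equals $H_d=e^\lambda/\mathbb E e^{\lambda z_1}$, with $z$ uniform on the sphere; the earlier bound gives $e^{2\lambda}$. Accumulated Householder reflections come arbitrarily close to $H_d$, so in this range no choice of queries, keys or orthogonal transport has a better leading coefficient. We also find the exact constant for commuting $\mathrm{SO}(2)$ blocks with matched scores. It is asymptotic to $H_d$ when $\lambda=o(d^{3/4})$, but grows like $\lambda^{d/4}$ rather than $\lambda^{(d-1)/2}$ in fixed dimension. Finally, for $\lambda\le d/2$, we locate the length at which degradation begins and find asymptotically the least forgetting rate that sustains a given mass on one target.

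## 1 Introduction

PaTH Attention (Yang et al., 2025) extrapolates in length by accumulating token-dependent transformations between a source and a query. Godavarti (2026) gave a stylized account of this behavior in two parts. First, random accumulated rotations open a score gap between near and far tokens. Second, if logits lie in $[-\lambda,\lambda]$, then $K$ near tokens competing with $M$ far tokens receive mass at most

$$\frac{Ke^{2\lambda}}{Ke^{2\lambda}+M} \tag{1}$$

(Proposition 3 of that paper). Some explicit control of far mass is therefore needed, such as ALiBi (Press et al., 2022) or forget gates (Lin et al., 2025). We ask how far either part can be improved.

For a single query, (1) is exact: place the near keys at the query and the far keys at its antipode. A head must serve every position, however, and each near key later becomes a far key. We therefore study the near mass summed over positions, and call an upper bound on this sum a *budget*. The difficulty is that a causal head can exploit order. Its keys can drift so that recent ones score highest, and its queries need not resemble its keys.

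We prove three main results.

1. **A universal budget (the optimal far-mass lower bound).** Every bounded head obeys a budget in which a capacity $C_d\le e^\lambda$ replaces $e^{2\lambda}$. The bound holds for each input sequence, with no independence, stationarity or mixing assumption. The constant cannot be lowered.
2. **Attainment by accumulated reflections.** For $\lambda\le d$, products of random Householder reflections approach this constant. No bounded head can improve on their leading coefficient.
3. **The cost of commutativity.** Commuting $\mathrm{SO}(2)$ blocks have their own exact constant. Comparing the two constants shows when Householder structure matters, a question that Godavarti answered qualitatively.

In addition, we determine when a head without forgetting starts to degrade, and how much forgetting prevents this.

Section 2 sets up the model. Section 3 gives the budget, and Section 4 the matching constructions. Section 5 treats commuting rotations. Section 6 treats finite lengths and finite forgetting rates. Section 7 discusses scope and earlier work, and Section 8 concludes. Formal statements and complete proofs are in Appendix B.

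## 2 Preliminaries and Attention Model

### 2.1 Bounded heads and route transport

Fix $d\ge2$ and $\lambda>0$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A *bounded head* consists of arbitrary sequences $q_i,k_i\in\mathbb B$ and numbers $0=b_1\le b_2\le\cdots$. Its weights are

$$\alpha_{ij}=\frac{\exp\big(\lambda q_i^\top k_j-(b_i-b_j)\big)}{\sum_{t\le i}\exp\big(\lambda q_i^\top k_t-(b_i-b_t)\big)},\qquad j\le i .$$

Rotation-only attention has $b\equiv0$. ALiBi with slope $\mu$ has $b_j=\mu(j-1)$. Forget gates $f_t\in(0,1]$ give $b_j=-\sum_{t=2}^j\log f_t$. Query and key norm bounds $R_q,R_k$ correspond to $\lambda=R_qR_k/\sqrt d$.

Every accumulated orthogonal transport is included. For steps $M_t\in O(d)$ and $A_i=M_1\cdots M_{i-1}$, the transported score is $\tilde q_i^\top A_i^{-1}A_j\tilde k_j=(A_i\tilde q_i)^\top(A_j\tilde k_j)$. Queries, keys, steps and gates may all depend on the input and on earlier layers.

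A head is *matched* if $q_i=k_i=A_iu$ for one unit vector $u$, so that the transport alone separates near from far. It is a *matched $\mathrm{SO}(2)$ head* if, in addition, $d=2B$ and every step lies in $\mathrm{SO}(2)^B$. When the blocks of $u$ have equal norms, this gives Godavarti's score $B^{-1}\sum_b\cos\Theta_{j\to i,b}$.

### 2.2 Near mass

Fix a window size $K\ge1$. The *near mass* at position $i$ is

$$\nu_i=\sum_{j:\;0\le i-j<K}\alpha_{ij},$$

and the far mass is $1-\nu_i$. For a class of heads, define

$$N_L=\sup_{b\equiv0}\ \sum_{i\le L}\nu_i,\qquad \bar\nu(\mu)=\limsup_{L\to\infty}\ \sup_{b_L\le\mu L}\ \frac1L\sum_{i\le L}\nu_i .$$

Thus $N_L$ is the largest total near mass without forgetting, and $\bar\nu(\mu)$ is the largest long-run average at forgetting rate $\mu$. The class is that of all bounded heads unless stated otherwise.

### 2.3 Capacity

For a measure $\sigma$, define its potential and energy by

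$$U_\sigma(x)=\int e^{-\lambda\|x-z\|^2/2}\,d\sigma(z),\qquad \mathcal E(\sigma)=\int U_\sigma\,d\sigma .$$

The *capacity* of a compact set $X$ is $\operatorname{Cap}(X)=1/\min_\sigma\mathcal E(\sigma)$, where $\sigma$ ranges over probability measures on $X$. The table lists the constants used below, with their dependence on $\lambda$ suppressed. Logarithms are natural, and $I_n$ is the modified Bessel function.

| Symbol | Definition | Meaning |
|---|---|---|
| $\Psi_d(t)$ | $\mathbb E e^{tz_1}$, $z$ uniform on $S^{d-1}$ | mean unnormalized weight of a random key |
| $C_d$ | $\operatorname{Cap}(\mathbb B)$ | constant for all bounded heads |
| $H_d$ | $e^\lambda/\Psi_d(\lambda)$ | constant for matched heads |
| $T_d$ | $e^\lambda/I_0(\lambda/B)^B$ | constant for matched $\mathrm{SO}(2)$ heads |

## 3 Why Every Bounded Head Has a Budget

Theorem 1 states that every bounded head satisfies

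$$\sum_{i\le L}\nu_i\ \le\ K+KC_d\,(b_L+\log L+3\lambda). \tag{2}$$

Each unit of $\log L$, and each unit of forgetting, pays for at most $KC_d$ units of near attention. In particular, sustaining average near mass $\theta$ requires a forgetting rate of at least $\theta/(KC_d)$, however the gates depend on the data. The same budget bounds the summed norms of Godavarti's near-signal coefficients, since each norm is at most $\nu_i$ under any orthogonal value transport.

The proof writes $e^{\lambda q^\top k}$ as an inner product of two positive functions and sums the functions of the keys seen so far. The potential is an average of the logarithm of this sum. If any query can give the newest key weight $a$, then inserting that key raises the potential by at least $a/C_d$. The potential can rise by only $b_L+\log L+3\lambda$ in total. The constant is exact because the average is taken against a weight built from the energy-minimizing measure of the ball.

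## 4 How Accumulated Reflections Attain the Budget

Let each step be a uniformly random Householder reflection with probability $p$, and the identity otherwise. Theorem 2 shows that the matched head without forgetting satisfies

$$\mathbb E\nu_i\ \ge\ \frac{K\,e^{-p\lambda(K-1)/d}}{d/(2p)+i/H_d},\qquad i\ge K .$$

Summing over $i$ gives a coefficient of $\log L$ that tends to $KH_d$ as $p\to0$. Lemma 2 shows that

$$C_d=H_d\quad\Longleftrightarrow\quad\Psi_d(\lambda)\le e^{\lambda/2},$$

and that this holds whenever $\lambda\le d$. The range includes the scale $\lambda=\sqrt d$ of queries and keys normalized to unit root mean square.

Beyond the threshold, varying the norms of queries and keys helps, by a factor of at most $\sqrt e\,\lceil\sqrt\lambda\rceil$. Proposition 1 gives a construction that attains $C_d$ there as well. Hence, for all $d$, $\lambda$ and $K$,

$$\lim_{L\to\infty}\frac{N_L}{\log L}=\lim_{\mu\downarrow0}\frac{\bar\nu(\mu)}{\mu}=KC_d . \tag{3}$$

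For example, take $d=96$, the head dimension in Godavarti's experiments, and $\lambda=\sqrt{96}$. Summing (1) gives the constant $e^{2\lambda}\approx3.2\times10^8$. The optimal constant is $H_d\approx1.1\times10^4$.

## 5 What Commutativity Costs: the $\mathrm{SO}(2)$ Case

Equation (3) holds for matched heads with $H_d$ in place of $C_d$, and for matched $\mathrm{SO}(2)$ heads with $T_d$ (Corollary 1). Independent uniform step angles approach $T_d$. Learning the angles, correlating the blocks or changing the angle rule along the sequence cannot exceed it.

Proposition 2 compares the constants. For $d\ge4$ we have $T_d<H_d$ and

$$\left|\log\frac{H_d}{T_d}-\frac{(d-2)\lambda^4}{8d^3(d+2)}\right|\le\frac{\lambda^6}{3d^5}. \tag{4}$$

When $\lambda=o(d^{3/4})$, commuting rotations are therefore asymptotically optimal among all bounded heads. In the example above they lose about $0.1\%$. When $d^{3/4}\ll\lambda\le d/2$, the ratio $H_d/T_d$ diverges. In fixed dimension, $H_d$ grows like $\lambda^{(d-1)/2}$ and $T_d$ like $\lambda^{d/4}$, so noncommuting steps nearly square the constant.

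## 6 When Degradation Begins and How Much Forgetting Prevents It

Equation (3) concerns the regime in which near mass is already small. For $\lambda\le d/2$, two refinements cover near mass of constant order.

Define the *horizon* $L^*$ as the largest $L$ with $N_L\ge L/2$. It is the longest context on which some head without forgetting keeps average near mass one half. Theorem 3 gives

$$\tfrac14KH_d\ \le\ L^*\ \le\ 400\,KH_d\log(2K). \tag{5}$$

An accumulated transport attains the lower bound. Example 1 shows that the factor $\log(2K)$ cannot be removed from the upper bound.

For a single target, Theorem 4 determines the whole trade-off between mass and forgetting. If $K=1$ and $x=H_d\mu$, then

$$\frac{x}{1+x}\ \le\ \bar\nu(\mu)\ \le\ \min\Big\{x,\ \frac{x}{1+x}+2e^{-\lambda/50}x\Big\}. \tag{6}$$

The least rate that sustains a fixed mass $\theta\in(0,1)$ thus lies between $\theta/H_d$ and $\theta/((1-\theta)H_d)$. It is asymptotic to the latter as $\lambda\to\infty$, uniformly in $d\ge2\lambda$. Random accumulated transport with a constant ALiBi slope attains the lower bound in (6).

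## 7 Discussion and Future Work

### 7.1 Scope of the results

The upper bounds apply to each head in each layer, provided its queries and keys obey the norm bound. The constructions use idealized random steps. All results concern attention mass rather than perplexity.

The criterion measures dilution only. By Weyl's equidistribution theorem, RoPE (Su et al., 2024) with small generic frequencies also approaches $T_d$. The criterion therefore does not capture the mismatch between training and evaluation offsets that Godavarti uses to distinguish RoPE from accumulated transport.

### 7.2 Relation to earlier bounds

Bounds of the form (1) also appear in Veličković et al. (2025) and Lian (2026, Proposition 12). They treat one row at a time. Bruno et al. (2026) derive scaling limits for a fixed query and random keys, whereas (2) holds for all sequences.

Two earlier results concern a fixed set of keys and are the closest to ours.

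- Chen et al. (2026) bound the *total sensitivity*, the sum over keys of the largest weight each can receive. Without restrictions on cosine similarity, their bound is $O(e^\lambda)$. Remark 1 sharpens this case to $C_d$.
- Our capacity is the *maximum diversity* of Leinster and Meckes (2016) and Leinster and Roff (2021), specialized to the Gaussian kernel. Their theorem bounds the trace of an unmasked attention matrix when queries equal keys and have unit norm.

Neither bound gives (2). Applied to each prefix, they allow the newest key to be the sensitive one at every position.

Several ingredients are borrowed. The positive functions are the random features of Choromanski et al. (2021). Telescoping a logarithmic potential is familiar from linear bandits (Abbasi-Yadkori et al., 2011) and online row sampling (Cohen et al., 2016). Lemma 1 is standard potential theory. That the uniform measure minimizes Gaussian energy on the sphere is classical, and Wang and Isola (2020) use it for contrastive learning. The new step is the weighted potential of Lemma 3, which handles order, forgetting and unequal queries and keys with no loss in the constant.

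### 7.3 Limitations and future work

Three cases remain open. If $\Psi_d(\lambda)>e^{\lambda/2}$, the constant for unmatched heads with exactly unit norms is only shown to lie between $H_d$ and $C_d$. The full curve (6) is proved only for $K=1$. Finally, we assume orthogonal steps, as Godavarti does. The steps implemented in PaTH can also contract, and the budget does not cover them.

## 8 Conclusion

A bounded head can keep at most $(KC_d+o(1))\log L$ total near mass without forgetting, and this constant is exact. For $\lambda\le d$, accumulated Householder reflections approach it. Commuting rotations are asymptotically as good below the scale $d^{3/4}$. In the range $\lambda\le d$, a better leading coefficient thus requires a larger logit scale or head dimension, or a mechanism other than orthogonal transport.

## Appendix A. Map of the Formal Results

| Result | Purpose | Depends on |
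|---|---|---|
| Lemmas 1–2 | Characterize and evaluate capacities | Classical facts |
| Lemma 3 | Charges a key's weight to the potential | Lemma 1 |
| Theorem 1 | Universal budget | Lemmas 1–3 |
| Theorem 2, Proposition 1 | Matching constructions | Lemma 1, Schoenberg's theorem |
| Corollary 1 | Exact constants | Theorems 1–2, Proposition 1 |
| Proposition 2 | Cost of commutativity | Lemmas 1–2 |
| Theorem 3, Example 1 | Horizon | Lemmas 2–3 |
| Theorem 4 | Mass versus forgetting rate | Lemmas 2–3, Theorems 1–2 |

## Appendix B. Budget, Attainment, and Degradation Proofs

### B.1 Capacities

**Lemma 1 (Equilibrium Measure).** *Let $X\subseteq\mathbb B$ be nonempty and compact, with $X=-X$. The energy has a unique minimizer among probability measures on $X$, and this minimizer is symmetric. A probability measure $\sigma$ on $X$ is the minimizer if and only if $U_\sigma\ge\mathcal E(\sigma)$ on $X$. In that case equality holds $\sigma$-almost everywhere.*

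*Proof.* A minimizer exists by weak compactness. The Gaussian kernel has a positive Fourier transform, so every nonzero finite signed measure has positive energy. Thus $\mathcal E$ is strictly convex, which gives uniqueness and hence symmetry. For probability measures $\sigma,\tau$,

$$\mathcal E(\tau)=\mathcal E(\sigma)+2\int\big(U_\sigma-\mathcal E(\sigma)\big)\,d\tau+\mathcal E(\tau-\sigma).$$

This proves sufficiency. For necessity, take $\tau=(1-t)\sigma+t\delta_x$ and let $t\downarrow0$. The last claim follows from $\int U_\sigma\,d\sigma=\mathcal E(\sigma)$. ∎

We use the following classical formulas (Watson, 1944, Chapter XV). If $j_1,j_2,\dots$ are the positive zeros of the Bessel function $J_{d/2-1}$, then

$$\Psi_d(t)=\Gamma(d/2)\,(2/t)^{d/2-1}I_{d/2-1}(t)=\prod_{n\ge1}\big(1+t^2/j_n^2\big), \tag{7}$$

$$\sum_n j_n^{-2}=\frac1{2d},\qquad\sum_n j_n^{-4}=\frac1{2d^2(d+2)},\qquad\sum_n j_n^{-6}=\frac1{d^3(d+2)(d+4)}. \tag{8}$$

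In particular, $s\mapsto\log\Psi_d(\sqrt s)$ is increasing and concave, with slope at most $1/(2d)$.

**Lemma 2 (Capacities of the Sphere, Torus, and Ball).**

*(a) $\operatorname{Cap}(S^{d-1})=H_d$. For $d=2B$, the orbit of a unit vector under $\mathrm{SO}(2)^B$ has capacity at most $T_d$, with equality if its blocks have equal norms.*

*(b) The potential $U$ of the uniform measure on $S^{d-1}$ satisfies*

$$\big(H_dU(x)\big)^2\ge\exp\big(\lambda(1-\lambda/d)(1-\|x\|^2)\big),\qquad x\in\mathbb B. \tag{9}$$

*(c) $C_d=H_d$ if and only if $\Psi_d(\lambda)\le e^{\lambda/2}$. This holds when $\lambda\le d$.*

*(d) For all $d$ and $\lambda$, $H_d\le C_d\le\sqrt e\,\lceil\sqrt\lambda\rceil H_d$.*

*Proof.* (a) The invariant measure on an orbit has constant potential there, so it is the minimizer by Lemma 1. On the sphere its energy is $e^{-\lambda}\Psi_d(\lambda)$. On the torus through $u=(u_1,\dots,u_B)$ its energy is $e^{-\lambda}\prod_bI_0(\lambda\|u_b\|^2)$. Since $\log I_0$ is convex, equal block norms minimize this product.

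(b) With $r=\|x\|$, we have $U(x)=e^{-\lambda(1+r^2)/2}\Psi_d(\lambda r)$. The slope bound gives

$$2\log\big(H_dU(x)\big)=\lambda(1-r^2)-2\log\frac{\Psi_d(\lambda)}{\Psi_d(\lambda r)}\ge\Big(\lambda-\frac{\lambda^2}{d}\Big)(1-r^2).$$

(c) By Lemma 1, $C_d=H_d$ exactly when $U\ge1/H_d$ on $\mathbb B$. The function $\log U$ is concave in $r^2$, and $U=1/H_d$ at $r=1$. The condition is therefore $U(0)=e^{-\lambda/2}\ge1/H_d$, which is the stated one. For $\lambda\le d$ it follows from (9).

(d) The first inequality holds because $S^{d-1}\subset\mathbb B$. For the second, partition $\mathbb B$ into $n=\lceil\sqrt\lambda\rceil$ shells of width $1/n$. If $ru$ and $r'u'$ lie in one shell, with $u,u'$ unit vectors, then

$$\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2\le1/\lambda+\|u-u'\|^2 .$$

Project each shell radially onto the sphere, sending $0$ to any point. By (a), a shell of mass $s$ contributes energy at least $e^{-1/2}s^2/H_d$. Terms between shells are nonnegative, and the squared masses sum to at least $1/n$. ∎

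### B.2 The Near-Mass Budget

In this subsection, $\mathbb E$ denotes expectation over $g\sim\mathcal N(0,I_d)$. Let

$$\phi_x(g)=\exp\big(\sqrt\lambda\,g^\top x-\lambda\|x\|^2/2\big).$$

This is the density of $\mathcal N(\sqrt\lambda\,x,I_d)$ relative to $\mathcal N(0,I_d)$. Writing $m=(q+k)/2$, direct expansion gives

$$\phi_q\phi_k=e^{\lambda q^\top k}\phi_{q+k},\qquad \sqrt{\phi_q\phi_k}=e^{\lambda(q^\top k-\|m\|^2)/2}\,\phi_m. \tag{10}$$

In particular, $\mathbb E[\phi_q\phi_k]=e^{\lambda q^\top k}$.

Let $X$ be as in Lemma 1, with minimizer $\sigma$ and capacity $C$. Define

$$h=\int e^{-\lambda\|z\|^2/2}\phi_z\,d\sigma(z).$$

By (10),

$$\mathbb Eh^2=\mathcal E(\sigma)=1/C,\qquad \mathbb E\big[h\sqrt{\phi_q\phi_k}\big]=e^{\lambda q^\top k/2}\,U_\sigma(m). \tag{11}$$

Hence $\mathbb E_*[f]:=C\,\mathbb E[h^2f]$ is expectation under a probability measure.

**Lemma 3 (One-Key Inequality).** *Let $\Phi>0$ be a function for which the expectations below are finite. For $q,k\in\mathbb R^d$ and $m=(q+k)/2$,*

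$$\frac{e^{\lambda q^\top k}}{\mathbb E[\phi_q\Phi]}\ \le\ \frac{C}{(C\,U_\sigma(m))^2}\ \mathbb E_*\Big[\frac{\phi_k}{\Phi}\Big].$$

*Proof.* By (11) and the Cauchy–Schwarz inequality,

$$e^{\lambda q^\top k}U_\sigma(m)^2=\Big(\mathbb E\big[h\sqrt{\phi_k/\Phi}\cdot\sqrt{\phi_q\Phi}\big]\Big)^2\le\mathbb E\big[h^2\phi_k/\Phi\big]\;\mathbb E[\phi_q\Phi].$$

The first factor on the right equals $C^{-1}\mathbb E_*[\phi_k/\Phi]$. ∎

For a bounded head, define

$$Z_j(q)=\sum_{t\le j}e^{b_t+\lambda q^\top k_t},\qquad a_j(q)=\frac{e^{b_j+\lambda q^\top k_j}}{Z_j(q)},\qquad \Lambda_L=b_L+\log L+3\lambda .$$

Thus $a_j(q)$ is the weight that $q$ would give key $j$ on its arrival. We have $\alpha_{ij}\le a_j(q_i)$, and each key lies in at most $K$ near windows. Therefore

$$\sum_{i\le L}\nu_i\le K\sum_{j\le L}\max_{q\in\mathbb B}a_j(q). \tag{12}$$

**Theorem 1 (Universal Near-Mass Budget).** *Every bounded head satisfies*

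$$\sum_{j\le L}\max_{q\in\mathbb B}a_j(q)\le1+C_d\Lambda_L\qquad\text{and}\qquad\sum_{i\le L}\nu_i\le K(1+C_d\Lambda_L).$$

*In the second bound, $C_d$ may be replaced by $H_d$ for matched heads, and by $T_d$ for matched $\mathrm{SO}(2)$ heads.*

*Proof.* Set $\Phi_j=\sum_{t\le j}e^{b_t}\phi_{k_t}$, so that $\mathbb E[\phi_q\Phi_j]=Z_j(q)$. For $j\ge2$ let

$$\Delta_j=\mathbb E_*\log(\Phi_j/\Phi_{j-1})\ge0 .$$

*Step 1: one increment.* Pointwise, $e^{b_j}\phi_{k_j}/\Phi_j=1-\Phi_{j-1}/\Phi_j\le\log(\Phi_j/\Phi_{j-1})$. Lemma 3 gives

$$a_j(q)\le\frac{C\,\Delta_j}{(C\,U_\sigma(m))^2},\qquad m=\frac{q+k_j}2. \tag{13}$$

By Lemma 1, it follows that $a_j(q)\le C\Delta_j$ whenever $m\in X$.

*Step 2: the total increase.* Expand $h^2$ using (10). The law defining $\mathbb E_*$ is then a symmetric mixture of the Gaussians $\mathcal N(\sqrt\lambda(z+z'),I_d)$ with $z,z'\in X$. Hence $\mathbb E_*g=0$, and $\mathbb E_*\phi_k\le e^{2\lambda}$ for $k\in\mathbb B$. The first fact gives $\mathbb E_*\log\Phi_1\ge-\lambda/2$. The second, with Jensen's inequality, gives $\mathbb E_*\log\Phi_L\le b_L+\log L+2\lambda$. Therefore

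$$\sum_{j=2}^L\Delta_j\le\Lambda_L. \tag{14}$$

*Step 3: the choice of $X$.* For a general head take $X=\mathbb B$, which contains every midpoint. Both bounds follow from $a_1\equiv1$ and (12)–(14).

For a matched head, $q_i^\top k_j\le q_i^\top k_i$ and $b_j\le b_i$ when $j\le i$. So $\nu_i\le K\alpha_{ii}=Ka_i(k_i)$, and the relevant midpoint is $k_i$ itself. Take $X$ to be the sphere, or the torus through $u$, and apply Lemma 2(a). ∎

**Remark 1 (Other targets and fixed key sets).** Inequality (12) holds for any target sets in which each source appears at most $K$ times. A mask that excludes $j=i$ is covered by shifting the query index.

For a fixed set of $L$ keys with $b\equiv0$, apply Lemma 3 with $\Phi=\Phi_L$ to every key and sum. This gives $\sum_j\max_{q\in\mathbb B}e^{\lambda q^\top k_j}/Z_L(q)\le C_d$. Also $C_d\le e^\lambda$, because $\mathbb Eh^2\ge(\mathbb Eh)^2\ge e^{-\lambda}$.

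### B.3 Matching Constructions

In this subsection $b_j=\mu(j-1)$ with $\mu\ge0$, and expectations are over the random head. Put $n_i=\min\{i,1/\mu\}$, with $1/0=\infty$. Then $\sum_{n=1}^{i-1}e^{-\mu n}\le n_i$.

**Theorem 2 (Near Mass of Random Accumulated Transport).** *Consider a matched head with i.i.d. steps of one of the following kinds.*

1. *With probability $p\in(0,1]$, the step is $I-2vv^\top$ with $v$ uniform on the sphere; otherwise it is $I$. Set $\beta=1-2p/d$ and $C=H_d$.*
2. *The step is Haar distributed on $O(d)$. Set $\beta=0$ and $C=H_d$.*
3. *The step lies in $\mathrm{SO}(2)^B$, with independent angles uniform on $[-\omega,\omega]$, where $0<\omega\le\pi$. The blocks of $u$ have equal norms. Set $\beta=\sin\omega/\omega$ and $C=T_d$.*

*Then, for $i\ge K$,*

$$\mathbb E\nu_i\ \ge\ \frac{K\exp\big(-\tfrac{K-1}2(\mu+\lambda(1-\beta))\big)}{(1-\beta)^{-1}+n_i/C}.$$

*Proof.* Let $S_n=u^\top M_{i-n}\cdots M_{i-1}u$ be the score at distance $n$, with $S_0=1$. In each case $\mathbb EM_t=\beta I$, so $\mathbb ES_n=\beta^n\ge1-n(1-\beta)$. We first show that

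$$\mathbb Ee^{\lambda(S_n-1)}\le1/C+\beta^n,\qquad n\ge1. \tag{15}$$

*Cases 1 and 2.* Let $G_\ell$ be the zonal polynomial of degree $\ell$ for $S^{d-1}$, normalized by $G_\ell(1)=1$. Schoenberg (1942) proved that if $f$ is continuous and $f(x^\top y)$ is positive definite on the sphere, then $f=\sum_\ell c_\ell G_\ell$ with $c_\ell\ge0$ and $\sum_\ell c_\ell=f(1)$. Apply this to $f(t)=e^{\lambda(t-1)}$. The coefficients sum to $1$, and $c_0=1/H_d$.

The step law is invariant under conjugation. By Schur's lemma, averaging over one step acts on spherical harmonics of degree $\ell$ as a scalar $\beta_\ell$, its normalized trace. Thus $\mathbb Ef(S_n)=\sum_\ell c_\ell\beta_\ell^n$. In Case 2, $\beta_\ell=0$ for $\ell\ge1$.

In Case 1, the traces of a reflection on these spaces have generating function

$$\frac{1-t^2}{(1-t)^{d-1}(1+t)}=(1-t)^{-(d-2)},$$

while the dimensions have generating function $(1-t^2)(1-t)^{-d}$. For $\ell\ge1$, the ratio of the coefficients of $t^\ell$ is $(d-2)/(d-2+2\ell)$. Hence

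$$\beta_\ell=1-p+p\,\frac{d-2}{d-2+2\ell}\in[0,\beta],$$

and (15) follows.

*Case 3.* Expand

$$\exp\Big(\frac\lambda B\sum_b\cos\theta_b-\lambda\Big)=e^{-\lambda}\sum_{\ell\in\mathbb Z^B}\Big(\prod_bI_{\ell_b}(\lambda/B)\Big)\cos(\ell^\top\theta).$$

The coefficients are nonnegative and sum to $1$, and the constant term is $1/T_d$. Averaging over one step multiplies mode $\ell$ by $\prod_{b:\ell_b\ne0}\sin(\ell_b\omega)/(\ell_b\omega)$. Since $|\sin(\ell_b\omega)|\le|\ell_b|\sin\omega$, this has modulus at most $\beta$ when $\ell\ne0$. Again (15) follows.

*From (15) to near mass.* Write $\nu_i=Y/Z$, where $Y$ and $Z$ are the sums of $e^{-\mu n+\lambda(S_n-1)}$ over $0\le n<K$ and $0\le n<i$. By (15), $\mathbb EZ\le(1-\beta)^{-1}+n_i/C$. The arithmetic–geometric mean inequality gives

$$\mathbb E\log Y\ge\log K-\tfrac{K-1}{2}\big(\mu+\lambda(1-\beta)\big).$$

Two applications of Jensen's inequality give $\mathbb E[Y/Z]\ge\exp(\mathbb E\log Y)/\mathbb EZ$, which completes the proof. ∎

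**Proposition 1 (Attainment at Every Logit Scale).** *Divide the positions into consecutive runs of length $R\ge K$. There is a random bounded head such that every position $i$ outside the first $K-1$ of its run satisfies*

$$\mathbb E\nu_i\ge\frac{Ke^{-\mu K}}{Re^{\lambda/2}+n_i/C_d}.$$

*Proof.* Let $\sigma$ be the minimizer on $\mathbb B$. Let $w(x)$ be proportional to $e^{-\lambda\|x\|^2/2}$, with $\int w\,d\sigma=1$. Then $w\ge e^{-\lambda/2}$. For each run, draw $x$ independently from $w\,d\sigma$ and use it as every query and key of the run.

Condition on the vector $x$ of the run containing $i$, and divide all unnormalized weights by $e^{\lambda\|x\|^2}$. The near window contributes at least $Ke^{-\mu K}$, and the current run at most $R$. Before its bias is applied, a key from an earlier run has mean weight

$$\int e^{\lambda x^\top y-\lambda\|x\|^2}w(y)\,d\sigma(y)=w(x)U_\sigma(x)=w(x)/C_d$$

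for $\sigma$-almost every $x$, by Lemma 1. Conditional Jensen's inequality gives

$$\mathbb E\nu_i\ge\int\frac{Ke^{-\mu K}\,w(x)}{R+n_iw(x)/C_d}\,d\sigma(x).$$

Now use $w\ge e^{-\lambda/2}$. ∎

**Corollary 1 (Exact Constants).** *Let $C=C_d$ for the class of bounded heads, $C=H_d$ for matched heads, and $C=T_d$ for matched $\mathrm{SO}(2)$ heads. In each class,*

$$\lim_{L\to\infty}\frac{N_L}{\log L}=\lim_{\mu\downarrow0}\frac{\bar\nu(\mu)}\mu=KC .$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, note that a supremum over heads is at least an expectation over random heads. For the two matched classes, Theorem 2 shows that both lower limits are at least $KCe^{-(K-1)\lambda(1-\beta)/2}$. Let $p\downarrow0$ or $\omega\downarrow0$, so that $\beta\to1$. For bounded heads, Proposition 1 shows that both are at least $KC_d(R-K+1)/R$. Let $R\to\infty$. ∎

### B.4 Commuting and Noncommuting Steps

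**Proposition 2 (Cost of Commutativity).** *Let $d=2B\ge4$. Then $T_d<H_d$, and (4) holds. For fixed $d$ and $\lambda\to\infty$,*

$$H_d\sim\frac{\sqrt{2\pi}}{2^{d/2-1}\Gamma(d/2)}\,\lambda^{(d-1)/2},\qquad T_d\sim(4\pi\lambda/d)^{d/4}.$$

*Proof.* The invariant measure on a torus is not the uniform measure on the sphere. By uniqueness in Lemma 1, its energy is strictly larger. This gives $T_d<H_d$.

For $s\ge0$ we have $0\le\log(1+s)-s+s^2/2\le s^3/3$. Apply this to each factor of (7), and use (8) in dimensions $d$ and $2$. Since $\Psi_2=I_0$,

$$\log\Psi_d(\lambda)=\frac{\lambda^2}{2d}-\frac{\lambda^4}{4d^2(d+2)}+\epsilon_1,\qquad B\log I_0(\lambda/B)=\frac{\lambda^2}{2d}-\frac{\lambda^4}{8d^3}+\epsilon_2,$$

where $0\le\epsilon_1\le\lambda^6/(3d^5)$ and $0\le\epsilon_2\le\lambda^6/(18d^5)$. Subtracting gives (4). The asymptotic formulas follow from (7) and $I_\kappa(t)\sim e^t/\sqrt{2\pi t}$ for fixed $\kappa$. ∎

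### B.5 The Horizon

For the rest of the appendix, assume $\lambda\le d/2$ and write $H=H_d$ and $\Psi=\Psi_d(\lambda)$. By Lemma 2, the minimizer $\sigma$ on $\mathbb B$ is uniform on the sphere, $C_d=H$, and

$$\big(HU_\sigma(m)\big)^2\ge e^{\lambda(1-\|m\|^2)/2},\qquad m\in\mathbb B. \tag{16}$$

**Theorem 3 (Horizon without Forgetting).** *Let $\lambda\le d/2$. Then*

$$N_L\le KH\big(41+10\log(1+L/H)\big)\quad\text{for all }L,$$

*and $KH/4\le L^*\le400\,KH\log(2K)$.*

*Proof. Upper bound.* Let $\bar\phi=\int\phi_z\,d\sigma(z)=e^{\lambda/2}h$. For $x\in\mathbb B$,

$$\mathbb E[\phi_x\bar\phi]=\Psi_d(\lambda\|x\|)\le\Psi,\qquad\mathbb E_*[\phi_x/\bar\phi]=\mathbb E[\phi_x\bar\phi]/\Psi\le1 .$$

For each $j$, choose $q_j^*\in\mathbb B$ maximizing $a_j$. Assign $j$ the *level* $n=\lfloor\lambda(1-q_j^{*\top}k_j)\rfloor\ge0$. Put $c_n=He^{-n-1}$ and $\Phi^{(n)}_j=c_n\bar\phi+\Phi_j$, with $\Phi_0=0$.

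Suppose that $j$ has level $n$. Then

$$c_n\Psi=e^{\lambda-n-1}\le e^{\lambda q_j^{*\top}k_j}\le Z_j(q_j^*),$$

so $\mathbb E[\phi_{q_j^*}\Phi_j^{(n)}]\le2Z_j(q_j^*)$. The midpoint $m=(q_j^*+k_j)/2$ satisfies $1-\|m\|^2\ge(1-q_j^{*\top}k_j)/2$, so the right side of (16) is at least $e^{n/4}$. Lemma 3 now gives

$$a_j(q_j^*)\le2He^{-n/4}\,\mathbb E_*\log\big(\Phi_j^{(n)}/\Phi_{j-1}^{(n)}\big).$$

For fixed $n$, these logarithms are nonnegative for every $j$, whatever its level. By Jensen's inequality, their expectations sum over $j\le L$ to

$$\mathbb E_*\log\Big(1+\frac{\Phi_L}{c_n\bar\phi}\Big)\le\log(1+L/c_n)\le n+1+\log(1+L/H).$$

Sum over levels, using $\sum_{n\ge0}e^{-n/4}<5$ and $\sum_{n\ge0}(n+1)e^{-n/4}<20.5$. Together with (12), this proves the bound on $N_L$.

It follows that $x=L^*/H$ satisfies $x\le82K+20K\log(1+x)$. Substitute the tangent bound $\log(1+x)\le\log(40K)-1+(1+x)/(40K)$. This gives $x\le1+124K+40K\log(40K)\le400K\log(2K)$.

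*Lower bound.* Use a matched head with runs of length $K$. Take identity steps within runs and independent Haar steps between runs. Let $L=K(1+\lfloor H/4\rfloor)\ge KH/4$.

Measure weights in units of $e^\lambda$. At the $r$-th position of a run, the run so far lies in the near window and has weight $r$. Earlier runs have mean total weight at most $K/4$. By Jensen's inequality, the expected average near mass is at least

$$\frac1K\sum_{r=1}^K\frac r{r+K/4}\ge\int_0^1\frac{t\,dt}{t+1/4}=1-\tfrac14\log5>\tfrac12 .$$

Hence $L^*\ge L$. ∎

**Example 1 (The Factor $\log K$ Is Necessary).** *Let $K=2^{J+1}$ with $J\ge1$. If $H\ge8$ and $\Psi\ge JK$, then $L^*\ge JKH/16$. For each $K$, both conditions hold when $\lambda=d/2$ and $d$ is large.*

*Proof.* Use phases $n=0,\dots,J-1$, each made of $\lfloor H/8\rfloor$ runs of length $K$. The total length is $L=JK\lfloor H/8\rfloor\ge JKH/16$. For each run, draw an independent uniform unit vector $x$. All queries of the run equal $x$. In phase $n$, the first $2^n$ keys of the run equal $x$ and the others are zero.

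Measure weights in units of $e^\lambda$. At three quarters or more of the positions of a run in phase $n$, the near window contains $2^n$ copies of $x$. The nonzero keys of earlier runs have mean total weight at most $2^{n+1}/8$. The zero keys have total weight at most $Le^{-\lambda}\le JK/(8\Psi)\le1/8$. By Jensen's inequality, the expected average near mass is at least $\frac34\big(1+\frac14+\frac18\big)^{-1}=\frac6{11}>\frac12$.

Finally, at $\lambda=d/2$, the expansion in Proposition 2 gives $7d/64\le\log\Psi\le d/8$. So both $\Psi$ and $H$ tend to infinity with $d$. ∎

### B.6 Mass versus Forgetting Rate

**Theorem 4 (Forgetting Rate for One Target).** *Let $K=1$, $\lambda\le d/2$, $\mu>0$ and $x=H\mu$. Then*

$$\frac x{1+x}\le\bar\nu(\mu)\le\min\Big\{x,\ \frac x{1+x}+2e^{-\lambda/50}x\Big\}.$$

*Proof idea.* The integrals $\mathbb E[h\sqrt{\phi_q\phi_k}]$ and $\mathbb E[\phi_q\phi_k]$ concentrate on opposite sides of a hyperplane. Restricting Lemma 3 to one side removes almost all of the target's own weight from the denominator.

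*Proof.* The lower bound is Case 2 of Theorem 2. The bound $\bar\nu(\mu)\le x$ follows from Theorem 1.

Put $\delta=e^{-\lambda/50}$. Fix $j\ge2$ and $q\in\mathbb B$, and write

$$k=k_j,\qquad a=a_j(q),\qquad y=H\Delta_j,\qquad m=(q+k)/2,\qquad r=\|m\|.$$

We claim that

$$a\le\frac y{1+y}+2\delta y. \tag{17}$$

By (13) and (16), $a\le e^{-\lambda(1-r^2)/2}y\le y$. This proves (17) when $r^2\le24/25$. Assume now that $r^2>24/25$, and let

$$G=\big\{g:\ g^\top m\le\tfrac74\sqrt\lambda\,r^2\big\}.$$

First reweight the Gaussian measure by a density proportional to $\phi_q\phi_k$. By (10), $g^\top m$ is then normal with mean $2\sqrt\lambda r^2$ and variance $r^2$. So $G$ has probability at most $e^{-\lambda r^2/32}\le\delta$.

Next reweight by a density proportional to $h\sqrt{\phi_q\phi_k}$, or equivalently to $h\phi_m$. For $t\ge0$, the mean of $e^{t\sqrt\lambda g^\top m}$ under this law is

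$$e^{\lambda r^2(t+t^2/2)}\,\frac{\Psi_d((1+t)\lambda r)}{\Psi_d(\lambda r)}\le\exp\Big(\tfrac32\lambda r^2\big(t+t^2/2\big)\Big).$$

Here we used the slope bound following (8) and $\lambda/d\le1/2$. Markov's inequality with $t=1/6$ shows that the complement of $G$ has probability at most $e^{-\lambda r^2/48}\le\delta$.

Apply the Cauchy–Schwarz inequality on $G$:

$$e^{b_j}\Big(\mathbb E\big[h\sqrt{\phi_q\phi_k}\,\mathbf 1_G\big]\Big)^2\le\mathbb E\big[h^2e^{b_j}\phi_k/\Phi_j\big]\cdot\mathbb E\big[\phi_q\Phi_j\mathbf 1_G\big].$$

By (11), $U_\sigma(m)\ge1/H$ and the second tail bound, the left side is at least $(1-\delta)^2aZ_j(q)/H^2$. The first factor on the right is at most $\Delta_j/H=y/H^2$. By the first tail bound, the second factor is at most $Z_j(q)(1-a+\delta a)$. Hence

$$(1-\delta)^2a\le y(1-a+\delta a).$$

This implies $a(1+y)\le y+2\delta a(1+y)$. Dividing by $1+y$ and using $a\le y$ proves (17).

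The right side of (17) is increasing and concave in $y$. If $b_L\le\mu L$, then (14) shows that the average of $H\Delta_j$ over $2\le j\le L$ is at most $H(\mu L+\log L+3\lambda)/(L-1)$, which tends to $x$. Since $\nu_j=a_j(q_j)$, Jensen's inequality gives the remaining upper bound. ∎
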